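# Differentially positive systems as attracting manifolds of cooperative systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Which systems are obtained from a cooperative system by discarding fast transients? We answer this question for smooth open systems on a compact trapping region. Such a system is the exact restriction of a strictly cooperative system on $\mathbb R^N$ to an invariant manifold, locally attracting at any prescribed exponential rate, if and only if it is strictly differentially positive for a cone field without closed conal curves. For closed systems with hyperbolic fixed points, the cooperative system can be chosen so that almost every trajectory in $\mathbb R^N$ converges to a sink of the original system. On a torus, with cooperativity required only near the manifold, the corresponding condition is that some closed one-form be positive on the cones. The construction uses a delayed averaging scheme whose kernel comes from the Dickman function.

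## I. Introduction

A system is cooperative if the off-diagonal entries of its Jacobian are nonnegative [3], [4]. Differential positivity replaces the orthant that such a system preserves by a field of cones [1], [2]. Forni [1] studies the property on compact sets. He links convergence to fixed points with the absence of conal curves trapped in the set, and leaves open systems for future work. Niu, Wang and Zhang prove generic and almost sure convergence on globally orderable manifolds [5], [6]. These results say that differentially positive systems behave like cooperative ones. We ask whether they are cooperative systems with some states removed.

Invariant embeddings alone do not settle the question. Arbitrary closed dynamics can be placed inside a cooperative system, by Smale's construction [7], [8] or by doubling the state [9]. The embedded copy need not attract, and by Hirsch's theorem [3] it often cannot. Positive realization theory lifts linear systems with an invariant polyhedral cone to the orthant [10], [11]. Sootla and Mauroy relate differential positivity to eventual monotonicity in the basin of a stable fixed point [12]. The closest earlier result that controls the added modes is linear: Boyle and Handelman determine which spectra become spectra of nonnegative matrices once zeros are appended [13].

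We characterize the nonlinear systems that occur on rapidly attracting invariant manifolds of strictly cooperative systems. On a compact trapping region, they are exactly the strictly differentially positive systems without closed conal curves (Theorem 1). The embedding is smooth, exact, and the same for all inputs. For closed systems with hyperbolic fixed points, it can be made to attract almost all of $\mathbb R^N$ (Theorem 2). A version for phase variables covers periodic behaviors (Theorem 3).

The main difficulty is attraction. It cannot be obtained by raising a gain in fixed dimension, since the dimension may have to grow exponentially with the rate (Example 1). We first find coordinates in which the flow is monotone after a delay. We then compute the present state as an average of predictions made from delayed states. For a suitable distribution of delays, the disagreement among the predictions decays as fast as we wish.

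Section II gives the definitions. Section III constructs the coordinates and Section IV the distribution of delays. The theorems are stated and proved in Section V, and applied to the Kuramoto model in Section VI.

## II. Differential positivity and cooperativity

### A. Open systems on trapping regions

Let $\mathcal X$ be an $n$-dimensional manifold, embedded as a closed submanifold of $\mathbb R^d$. Consider
$$\Sigma:\quad \dot x=f(x,u),\qquad x\in\mathcal X,\ u\in\mathcal U,$$
where $f$ is smooth ($C^\infty$) and $\mathcal U$ is a compact box. The system is *closed* if it has no input.

Throughout, $\mathcal C\subseteq\mathcal X$ is a *trapping region*: a compact domain with smooth boundary, on which every $f(\cdot,u)$ points strictly inward. We cut off $f$ away from $\mathcal C$ so that it has compact support.

An input $w$ is a piecewise continuous map $[0,|w|]\to\mathcal U$, and $\psi_w$ is the corresponding flow map. The concatenation $ww'$ applies $w$ first. For closed systems we write $\psi_t$. Fix $\lambda\ge0$ such that $\|\partial\psi_w(x)^{\pm1}\|\le e^{\lambda|w|}$ on $\mathcal C$. Inequalities between vectors or matrices are entrywise, $\mathbf 1$ is the vector of ones, and $c$ denotes positive constants that may change from line to line.

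A *cone field* is a continuous family of closed, convex, pointed and solid cones $\mathcal K(x)\subset T_x\mathcal X$, $x\in\mathcal C$. A *conal curve* is a piecewise $C^1$ curve in $\mathcal C$ with velocity in $\mathcal K\setminus\{0\}$. Following [1], [2], we call $\Sigma$ *strictly differentially positive* if:

- $\partial\psi_w(x)\mathcal K(x)\subseteq\mathcal K(\psi_w(x))$ for all $x\in\mathcal C$ and all $w$;
- there are $T_0,\delta_0>0$ such that, for $|w|\ge T_0$ and $v\in\mathcal K(x)$, the cone $\mathcal K(\psi_w(x))$ contains the ball of radius $\delta_0|\partial\psi_wv|$ about $\partial\psi_wv$;
- $\partial f/\partial u_k\in\mathcal K\setminus\{0\}$ for each input component.

By Birkhoff's theorem [14], the Hilbert diameter of $\partial\psi_w\mathcal K(x)$ is $O(e^{-\gamma|w|})$ for $|w|\ge T_0$ and some $\gamma>0$; see also [1, Lemma 1]. We use a dual form of this fact.

Fix a smooth vector field $\mathbf e$ with $\mathbf e(x)\in\operatorname{int}\mathcal K(x)$. Let $A=\partial\psi_w(x)$. For a nonzero covector $\omega$ that is nonnegative on $\mathcal K(\psi_w(x))$, put $\ell_\omega=\omega A/(\omega A\mathbf e)$. Then
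$$|\ell_\omega-\ell_{\omega'}|=O(e^{-\gamma|w|}),\qquad |Av|\ge c\|A\|\,|v|\quad(v\in\mathcal K(x)).\tag{1}$$
Indeed, $\mathbf e\pm v\in\mathcal K$ for small $v$, so $0\le\ell_\omega(\mathbf e+v)\le2$. The ratio $\ell_\omega(\mathbf e+v)/\ell_{\omega'}(\mathbf e+v)$ is at most the exponential of the Hilbert diameter, which gives the first estimate. Boundedness of the $\ell_\omega$ gives $|A\mathbf e|\ge c\|A\|$. The same holds for any uniformly interior vector, and every $v\in\mathcal K$ becomes one after time $T_0$.

### B. Cooperative realizations

A *cooperative realization* of $\Sigma$ is a smooth, globally Lipschitz system $\dot z=g(z,u)$ on $\mathbb R^N$, together with a smooth embedding $\Theta:\mathcal C\to\mathbb R^N$, such that
$$\frac{\partial g_i}{\partial z_j}>0\quad(i\ne j),\qquad \frac{\partial g_i}{\partial u_k}>0\tag{2}$$
on all of $\mathbb R^N\times\mathcal U$, and
$$\partial\Theta(x)f(x,u)=g(\Theta(x),u).\tag{3}$$
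Write $\mathcal M=\Theta(\mathcal C)$. The realization has *rate* $\kappa$ if
$$\operatorname{dist}(z(t),\mathcal M)\le c\,e^{-\kappa t}\operatorname{dist}(z(0),\mathcal M)\tag{4}$$
for all inputs and all $z(0)$ in a fixed neighborhood of $\mathcal M$.

A *phase realization* is defined in the same way on the torus $\mathbb T^N$, except that (2) is required only near $\mathcal M$.

## III. Monotone coordinates

In this section $\Sigma$ is strictly differentially positive. Let $\mathcal S\subset T\mathcal X$ be the compact set of unit vectors of the cone field. Let $\mathcal T_0$ be the set of smooth, compactly supported functions $\tau$ with $\partial\tau>0$ on $\mathcal S$.

The first lemma is a case of the existence theorem for time functions [15], [16]. We include a short proof.

**Lemma 1.** If there is no closed conal curve, then $\mathcal T_0\ne\emptyset$.

*Proof.* Fix $w$ with $|w|=T_0$. Let $\mathcal K^+\subset T\mathcal X$ be the set of vectors that $\partial\psi_w$ maps into the interior of a cone over $\operatorname{int}\mathcal C$. This set is open and contains $\mathcal S$, and no closed curve is tangent to it.

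Fix $(x,v)\in\mathcal S$. Let $I^+$ be the set of points reached from $x$ by curves tangent to $\mathcal K^+$, and $I^-$ the set of points from which $x$ is so reached. These sets are open and disjoint. Let $\mathrm{pr}$ be a tubular retraction onto $\mathcal X$. For some $\delta>0$, all the curves
$$s\mapsto\mathrm{pr}(y+\theta+sv'),\qquad |s|\le\delta,\quad|\theta|\le2\delta,\quad(y,v')\in\mathcal S,$$
are tangent to $\mathcal K^+$. Hence $F=1_{I^+}\circ\mathrm{pr}$ is nondecreasing along the corresponding segments of $\mathbb R^d$. It equals $0$ near $x-\delta v$ and $1$ near $x+\delta v$.

A fine mollification $F_1$ of $F$ therefore satisfies $\partial F_1(x+s_0v)v>0$ for some $|s_0|<\delta$. The differential of $y\mapsto F_1(y+s_0v)$ is nonnegative on $\mathcal S$ and positive at $(x,v)$. A finite sum of such functions, cut off away from $\mathcal C$, lies in $\mathcal T_0$. ∎

Call $\mathcal T\subseteq\mathcal T_0$ *admissible* if it is a nonempty convex cone, open for the $C^1(\mathcal C)$ seminorm, and each $\tau\in\mathcal T$ satisfies:

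- **A1** $\tau\circ\psi_w\in\mathcal T$ for all $w$;
- **A2** $\tau\circ\psi_w\circ\varphi\in\mathcal T$ for $|w|\ge T_0$ and all diffeomorphisms $\varphi$ in a fixed $C^1$ neighborhood of the identity.

If $\mathcal T_0$ is nonempty, it is admissible. To see A2, note that the maps $\partial\psi_w$ with $|w|=T_0$ are equicontinuous. By strictness, they all send one neighborhood of $\mathcal S$ in $T\mathcal X$ into $\mathcal K\setminus\{0\}$.

The next lemma describes the order through time functions, as in [17]. Strictness lets finitely many of them suffice, at the price of a delay.

**Lemma 2.** Let $\mathcal T$ be admissible. There are $T_1$ and $\Phi\in\mathcal T^m$, which embeds a neighborhood of $\mathcal C$ in $\mathbb R^m$, with the following properties for $|w|\ge T_1$.

(a) If $x,y\in\mathcal C$ and $\Phi(x)\le\Phi(y)$, then $\tau(\psi_w(x))\le\tau(\psi_w(y))$ for all $\tau\in\mathcal T$.

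(b) $\partial\Phi(x)$ has a left inverse $P_w(x)$, smooth in $x$ and bounded uniformly in $w$, such that every column of $\partial\psi_wP_w$ lies in $\mathcal K$ and has norm at least $c\|\partial\psi_w\|$.

*Proof.* Let $\mathcal D=\{\tau\circ\psi_w:\tau\in\mathcal T,\ |w|\ge T_0\}$. Let $\mathcal L$ be the compact set of pairs $(x,\ell)$, $x\in\mathcal C$, that are limits of $(x_k,\partial\sigma_k(x_k)/|\partial\sigma_k(x_k)|)$ with $\sigma_k\in\mathcal D$ and $x_k\in\mathcal X$.

**(i)** Take $(x,\ell)\in\mathcal L$. For large $k$, some $\varphi$ close to the identity sends $x$ to $x_k$ and makes $\partial(\sigma_k\circ\varphi)(x)$ a positive multiple of $\ell$. By A2, $\ell=\partial\tau(x)$ for some $\tau\in\mathcal T$. Since $\mathcal T$ is open, $n$ perturbations of $\tau$ give a basis of covectors in which $\ell$ has positive coordinates. This persists near $(x,\ell)$.

Cover $\mathcal L$ by finitely many such neighborhoods and collect the functions in $\Phi$. To obtain an embedding, add $\tau$ and $\tau+\delta X_j$, where $\delta$ is small and $X_j$ are the coordinates of $\mathbb R^d$, cut off away from $\mathcal C$. For small $c$, the covector $\ell-c\mathbf 1^T\partial\Phi(x)$ still has positive coordinates in one of the bases. Thus every $(x,\ell)\in\mathcal L$ satisfies
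$$\ell=b\,\partial\Phi(x)\quad\text{for a row vector $b$ with } c<b_i<1/c.\tag{5}$$
This remains true, with another $c$, when finitely many functions are added to $\Phi$.

**(ii)** Call $(x,y)\in\mathcal C^2$ *bad* if $\sigma(x)>\sigma(y)$ for some $\sigma\in\mathcal D$. Suppose there are bad pairs with $\Phi(x_k)\le\Phi(y_k)$ and $|x_k-y_k|\to0$. Pass to a limit point $x$ and a limit direction $v$ of $y_k-x_k$. Then $\partial\Phi(x)v$ is nonnegative and nonzero. The mean value theorem gives $(x,\ell)\in\mathcal L$ with $\ell v\le0$, contradicting (5). Hence, for some $r>0$, no bad pair at distance less than $r$ satisfies $\Phi(x)\le\Phi(y)$.

Now let $(x,y)$ be a limit of bad pairs at distance at least $r$. Some $\varphi$ close to the identity sends it to a bad pair. By A2, $\tau(x)>\tau(y)$ for some $\tau\in\mathcal T$. By compactness, finitely many such functions serve for all these pairs. Adding them to $\Phi$ gives (a).

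**(iii)** Fix $\tau\in\mathcal T$, and let $\ell_w$ be the multiple of $\partial(\tau\circ\psi_w)$ with $\ell_w\mathbf e=1$. By (5) and a partition of unity, $\ell_w=b_w\partial\Phi$, where $b_w(x)$ is smooth and its entries lie between two positive constants independent of $w$. Let $P$ be any smooth left inverse of $\partial\Phi$, and put
$$P_w=P+\mathbf e\,(b_w-\ell_wP).$$
This is a uniformly bounded left inverse, and $\ell_wP_w=b_w$. By (1), for large $|w|$ all entries of $\ell_\omega P_w$ exceed a positive constant, for every $\omega$. Together with $|\partial\psi_w\mathbf e|\ge c\|\partial\psi_w\|$, this gives (b). ∎

We also need a smooth monotone version of McShane's extension formula [18].

**Lemma 3.** Let $G$ be a smooth function near a compact set $Z\subset\mathbb R^D$, with positive partial derivatives on $Z$. Suppose that $G(z)<G(z')$ for all distinct $z\le z'$ in $Z$. Then $G$ agrees near $Z$ with a smooth function on $\mathbb R^D$ whose partial derivatives are positive and bounded. Its values can be taken in any open interval containing $G(Z)$.

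*Proof.* Let $q_k(y)=\sum_i\max(ky_i,y_i/k)$, and let $Z_k$ be the closed $1/k$-neighborhood of $Z$. We claim that, for all large $k$,
$$G(z)-G(z')\le q_k(z-z')\qquad(z,z'\in Z_k).$$
Otherwise take violating pairs $z_k,z_k'$, with limits $z,z'$ and limit direction $v$ of $z_k-z_k'$. Since $G$ is Lipschitz, $v\le0$. Moreover
$$\liminf\,(G(z_k)-G(z_k'))/|z_k-z_k'|\ge0.$$
This contradicts strict monotonicity if $z\ne z'$, and positivity of the derivatives if $z=z'$.

Since $q_k$ is subadditive, the function
$$\hat G(z)=\min_{z'\in Z_k}\big(G(z')+q_k(z-z')\big)\tag{6}$$
equals $G$ on $Z_k$ and has partial difference quotients in $[1/k,k]$. Compose it with a smooth saturation $\varsigma$ that takes values in the given interval, has $0<\varsigma'\le1$, and is the identity near $G(Z)$. Mollifications of $\varsigma\circ\hat G$ have positive bounded partial derivatives and converge to $G$ in $C^1$ near $Z$. Gluing a fine mollification to $G$ with a fixed cutoff changes it arbitrarily little in $C^1$ and preserves positivity. ∎

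## IV. Fast averaging with a delay

Averaging past values leads to consensus. The next lemma shows that a lower bound on the delay places no limit on the exponential rate.

**Lemma 4.** For all $T,\nu>0$ there are $L>T$ and a smooth probability density $\mu$, supported in $[T,L]$, with the following property. If
$$\xi(t)=\int\mu(s)\,\xi(t-s)\,ds\qquad(t>0)\tag{7}$$
and $|\xi|\le1$ on $[-L,0]$, then $|\xi(t)-\xi_\infty|\le ce^{-\nu t}$ for some constant $\xi_\infty$ with $|\xi_\infty|\le1$. Here $c$ does not depend on $\xi$.

Given $\delta>0$, one can also arrange that $\mu\ge c_\delta/T$ on an interval of $\mu$-measure at least $1-\delta$, with $c_\delta$ independent of $T$ and $\nu$.

*Proof.* By rescaling time, take $T=1$. The Dickman function [19] is given by $D=0$ for $t<0$, $D=1$ on $[0,1]$, and $tD'(t)=-D(t-1)$ for $t>1$. It satisfies
$$tD(t)=\int_{t-1}^tD.$$
So on $[0,\infty)$ it is positive, nonincreasing, and decays faster than any exponential. Its Laplace transform is entire and solves
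$$\hat D'(s)=-\frac{1-e^{-s}}{s}\,\hat D(s).$$
Therefore $\hat D$ has no zeros.

The probability density $\mu_0=-D'$ vanishes on $(0,1)$ and is continuous and positive on $(1,\infty)$. Let $\beta=\nu+1$. Then
$$1-\hat\mu_0(s)+\beta\hat D(s)=(s+\beta)\hat D(s).$$
This function has no zeros in $\operatorname{Re}s\ge-\nu$ and tends to $1$ at infinity there. It is thus bounded away from zero in that half-plane.

Approximate $\mu_0$, in $L^1(e^{\nu t}dt)$ and locally uniformly on $(1,\infty)$, by a smooth density $\mu$ with compact support in $(1,\infty)$. This gives the last assertion. The tail $\rho(t)=\int_t^\infty\mu$ approximates $D$ in the same weighted norm. For a close enough approximation, $b=\mu-\beta\rho$ satisfies $\hat b\ne1$ on $\operatorname{Re}s\ge-\nu$.

Along a solution of (7), $\int\rho(s)\xi(t-s)\,ds$ is constant, as differentiation shows. Write this constant as $\xi_\infty\int\rho$. Then $y=\xi-\xi_\infty$ satisfies $y=F+b*y$ on $(0,\infty)$, where the initial data give a bounded term $F$ supported in $[0,L]$.

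The Paley–Wiener theorem states that a kernel in $L^1(0,\infty)$ whose transform omits the value $1$ on $\operatorname{Re}s\ge0$ has a resolvent in $L^1(0,\infty)$ [20, Ch. 2, Theorem 4.1]. Applied to $e^{\nu t}b$, it shows that $e^{\nu t}y$ is bounded, uniformly in the data. ∎

## V. Cooperative realizations

### A. Attracting invariant manifolds

**Theorem 1.** For a smooth system $\Sigma$ on a trapping region $\mathcal C$, the following are equivalent.

1. $\Sigma$ is strictly differentially positive for a cone field without closed conal curves.
2. For every $\kappa>0$, $\Sigma$ has a cooperative realization of rate $\kappa$.
3. For some $\kappa>\lambda$, $\Sigma$ has a cooperative realization of rate $\kappa$.

By Lemma 1, the absence of closed conal curves bounds the length of all conal curves in $\mathcal C$. The first condition is thus the geometric hypothesis of [1, Theorem 4]. No assumption is made on the number of attractors or on the dynamics between their basins.

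**Example 1.** *The added states are needed.* On the unit ball of $\mathbb R^3$, let $\dot x=Ax$ with $A$ normal and with eigenvalues $-1$ and $-2\pm10\pi i$. The flow contracts a constant circular cone, so Theorem 1 applies. In a realization of rate $\kappa$, the Jacobian $B$ at $\Theta(0)$ has $N-3$ further eigenvalues, with real parts at most $-\kappa$. Since $e^{B/10}\ge0$,
$$0\le\operatorname{tr}e^{B/10}\le e^{-0.1}-2e^{-0.2}+(N-3)e^{-\kappa/10}.$$
Hence $N\ge3+0.7\,e^{\kappa/10}$.

A realization might have stable states far from $\mathcal M$. The next theorem removes them.

**Theorem 2.** Let $\Sigma$ be closed and satisfy the conditions of Theorem 1. Suppose that each fixed point in $\mathcal C$ is a hyperbolic sink or has an eigenvalue with positive real part. Then, for every $\kappa>0$, there is a cooperative realization of rate $\kappa$ in which Lebesgue almost every trajectory in $\mathbb R^N$ converges to $\Theta(p)$ for some sink $p$ of $\Sigma$.

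"Almost every" cannot be replaced by "every". For instance, if $\mathcal C$ is disconnected, the basins of the components of $\mathcal M$ are disjoint open sets and cannot cover $\mathbb R^N$.

An attracting limit cycle is excluded by Theorem 1. Phase variables allow it.

**Theorem 3.** For a smooth system $\Sigma$ on a trapping region $\mathcal C$, the following are equivalent.

1. $\Sigma$ is strictly differentially positive for a cone field $\mathcal K$, and some smooth closed one-form on $\mathcal C$ is positive on $\mathcal K\setminus\{0\}$.
2. For every $\kappa>0$, $\Sigma$ has a phase realization of rate $\kappa$.
3. For some $\kappa>\lambda$, $\Sigma$ has a phase realization of rate $\kappa$.

### B. Proofs

*Proof of Theorem 1.* Clearly 2 implies 3. Step (i) shows that 3 implies 1. The remaining steps show that 1 implies 2.

**[(i) necessity]** Put $\mathcal K(x)=\{v:\partial\Theta(x)v\ge0\}$. Let $Z_w\ge0$ be the derivative of the flow of $g$ at a point of $\mathcal M$. By (2) and compactness, its entries lie between two positive constants when $|w|=1$. So $Z_w\zeta\ge c|Z_w\zeta|\mathbf 1$ for $|w|\ge1$ and $\zeta\ge0$. With (2) and (3), this gives the three requirements of strict differential positivity. The function $\mathbf 1^T\Theta$ increases strictly along conal curves, so none is closed.

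It remains to show that $\mathcal K$ is solid and continuous. It suffices that each tangent space of $\mathcal M$ contain a strictly positive vector. If there is an input, $\partial g/\partial u_1$ is one.

If $\Sigma$ is closed, then $|Z_t\mathbf 1|\ge c\|Z_t\|\ge ce^{-\lambda t}$. Linearizing (4) shows that $Z_t\mathbf 1$ is within $O(e^{-\kappa t})$ of the tangent space of $\mathcal M$. Since $\kappa>\lambda$, that tangent space contains a strictly positive vector for some large $t$ independent of the initial point. Replace $\Theta$ by $\Theta\circ\psi_t$, which also satisfies (3).

**[(ii) construction]** Take $\mathcal T=\mathcal T_0$, take $\Phi$ from Lemma 2, and fix any $T\ge T_1$. Take $\mu$ and $L$ from Lemma 4 with $\nu=\lambda+\kappa+1$, and let $\rho(s)=\int_s^\infty\mu$.

Fix $\tau\in\mathcal T$ and an input $w_0$ of duration $T$, and put $\sigma=\tau\circ\psi_{w_0}$. For $|w|<T$, let $P_w$ stand for $P_{ww_0}$. For $\varepsilon>0$ so small that $\Phi-\varepsilon\sigma\mathbf 1\in\mathcal T^m$, define
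$$\Xi_s=\rho(s)(\Phi-\varepsilon\sigma\mathbf 1)+\varepsilon(1-s/L)\,\sigma\mathbf 1 .$$
Then $\Xi_0=\Phi$, $\Xi_L=0$, and $\Xi_s\in\mathcal T^m$ for $s<L$.

Let $h>0$ divide $L$, and put $a=1/h$. Choose finitely many points $u^k\in\mathcal U$ and a smooth partition of unity $\chi_k$ near $\mathcal U$, with $\chi_k$ supported within distance $h$ of $u^k$. The *letter* $k$ is the constant input $u^k$ of duration $h$. A *word* is a concatenation of letters.

The realization has one block $z_w\in\mathbb R^m$ for each word with $|w|<L$, including the empty word $\emptyset$. Blocks of longer words are set to zero. Put
$$\Theta_w=\Xi_{|w|}\circ\psi_w.$$
Thus $z_w$ is a weighted prediction of the state under the future input $w$. Since $\Theta_\emptyset=\Phi$, the map $\Theta=(\Theta_w)$ is an embedding. Define
$$H_w=\partial\Theta_w\,f-a\Big(\sum_k\chi_k(u)\Theta_{kw}-\Theta_w\Big),$$
$$H_w^0=\Big(\mu(|w|)(\Phi-\varepsilon\sigma\mathbf 1)+\frac\varepsilon L\,\sigma\mathbf 1\Big)\circ\psi_w .$$
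We have $\Theta_{kw}=\Xi_{|w|+h}\circ\psi_w\circ\psi_k$, and the maps $\psi_w$ with $|w|\le L$ are bounded in $C^3$. Taylor's formula gives
$$H_w(\cdot,u)=H_w^0+O(h)\quad\text{in }C^1(\mathcal X),\tag{8}$$
uniformly in $w$, $u$ and $\varepsilon$.

Let $\pi$ be a smooth map from a neighborhood of $\Phi(\mathcal C)$ to $\mathcal X$ with $\pi\circ\Phi=\mathrm{id}$. Put $Q_w=\partial H_w^0P_w$ and
$$\tilde H_w(y,u)=H_w(\pi y,u)+Q_w(\pi y)\big(y-\Phi(\pi y)\big).$$
Near $\mathcal M$, define
$$g_w=a\Big(\sum_k\chi_k(u)z_{kw}-z_w\Big)+\tilde H_w(z_\emptyset,u)+\eta\,\mathbf 1\mathbf 1^T\big(z-\Theta(\pi z_\emptyset)\big).\tag{9}$$
Identity (3) holds exactly. We will choose $\varepsilon$ small, then $h$ small, then $\eta>0$ small.

**[(iii) cooperativity]** For $x,y\in\mathcal C$, and with $c$ independent of $w$, $\varepsilon$ and $h$,
$$Q_w\ge c\varepsilon\,\mathbf 1\mathbf 1^T,\qquad \Phi(x)\le\Phi(y)\ \Rightarrow\ H_w^0(y)-H_w^0(x)\ge c\varepsilon|y-x|\mathbf 1.\tag{10}$$
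Indeed, the first term of $H^0_w$ vanishes for $|w|<T$ and otherwise contributes nonnegatively, by Lemma 2. The second term is $(\varepsilon/L)\,\tau\circ\psi_{ww_0}$. It gives the first bound by Lemma 2(b), and the second by Lemma 2(a) applied to $\tau\pm\delta X_j$.

By (8), the derivative of $\tilde H_w$ in $y$ at $\Phi(x)$ is
$$B_w=Q_w+\partial(H_w-H_w^0)\,\partial\pi=Q_w+O(h).\tag{11}$$
Let $G=g+az$. For $h\ll\varepsilon$ and small $\eta$, all derivatives of $G$ in $z$ are positive on $\mathcal M\times\mathcal U$. So are the derivatives in $u$, which equal $\partial\Theta\,\partial f/\partial u_k$ there. Moreover
$$G_w(\Theta(x),u)=a\sum_k\chi_k(u)\Theta_{kw}(x)+H_w(x,u).$$
By (8) and (10), every component of $G$ increases strictly from $(\Theta(x),u)$ to $(\Theta(y),u)$ when $\Theta(x)\le\Theta(y)$ and $x\ne y$. It also increases strictly with $u$, since $\mathcal U$ is a box.

Extend each component of $G$ by Lemma 3, with $Z=\mathcal M\times\mathcal U$. The resulting system $g=-az+G$, with $G$ bounded, satisfies (2) everywhere and (9) near $\mathcal M$.

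**[(iv) linearization]** First take $\eta=0$. Along a trajectory $\Theta(x(t))$, the linearization of (9) is
$$\dot\zeta_w=a\Big(\sum_k\chi_k\zeta_{kw}-\zeta_w\Big)+B_w\zeta_\emptyset,\qquad B_w=\mu(|w|)\,\partial(\Phi\circ\psi_w)P_w+O(\varepsilon+h).$$
Set $B_w=0$ for $|w|\ge L$. Use the norm $\|\zeta\|=\max_w|\zeta_w|$, and assume $\|\zeta(0)\|\le1$.

Consider a Poisson process of rate $a$. At each event time $r$, draw the letter $k$ with probability $\chi_k(u(r))$. Let $V(t',t)$ be the word of letters drawn during $(t',t]$, in chronological order. The variation of constants formula reads
$$\zeta_w(t)=\mathbb E\,\zeta_{V(0,t)w}(0)+\int_0^t\mathbb E\big[B_{V(t',t)w}(t')\big]\zeta_\emptyset(t')\,dt'.\tag{12}$$
Hence $\|\zeta(t)\|\le e^{bt}$, with $b$ independent of $\varepsilon$ and $h$.

Fix $S>3L+1$, to be chosen below. Let $o(1)$ denote terms that vanish as $\varepsilon,h\to0$, uniformly in the words, the input, the initial data and the times in $[0,S]$. Let $\Psi(t,t')$ be the transition map of the linearization of $\Sigma$ along $x(\cdot)$. For $V=V(t',t)$,
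$$\big(\psi_V(x(t')),\ \partial\psi_V(x(t')),\ |V|\big)\longrightarrow\big(x(t),\ \Psi(t,t'),\ t-t'\big)\tag{13}$$
in probability, with the same uniformity.

This is the usual law of large numbers for jump processes [21]. Stop the left side when $|V|$ exceeds $S+1$, so that it remains bounded. Its jumps are $O(h)$ and occur at rate $1/h$, so its martingale part has variance $O(h)$. Its drift is within $O(h)$ of the vector field that generates the right side. The inequalities of Doob and Gronwall bound the mean square of the maximal error by $O(h)$. In particular, stopping has probability $O(h)$.

Insert (13) in (12), using $\psi_{Vw}=\psi_w\circ\psi_V$ and the boundedness of the $B_w$. For $L+1\le t\le S$ the first term of (12) is $o(1)$, and
$$\zeta_w(t)=\partial(\Phi\circ\psi_w)(x(t))\int_0^L\mu(|w|+s)\,\Psi(t,t-s)\,\bar P\,\zeta_\emptyset(t-s)\,ds+o(1).\tag{14}$$
Here $\bar P=\mathbb E\,P_{V(t-s,t)w}(x(t-s))$ is a uniformly bounded left inverse of $\partial\Phi(x(t-s))$.

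**[(v) attraction]** Put $\xi(t)=\Psi(t,0)^{-1}\,\partial\pi\,\zeta_\emptyset(t)$. By (14) with $w=\emptyset$, the vector $\zeta_\emptyset(t)$ is within $o(1)$ of the range of $\partial\Phi(x(t))$ for $t\ge L+1$. Therefore
$$\zeta_\emptyset(t)=\partial\Phi(x(t))\,\Psi(t,0)\,\xi(t)+o(1).$$
All left inverses agree on that range. So for $t_1:=2L+1\le t\le S$, equation (14) becomes
$$\zeta_w(t)=\partial(\Phi\circ\psi_w)(x(t))\,\Psi(t,0)\int_0^L\mu(|w|+s)\,\xi(t-s)\,ds+o(1).\tag{15}$$

Taking $w=\emptyset$ shows that $\xi$ satisfies (7) on $[t_1,S]$ up to $o(1)$. Proceeding in time steps of length $T$, it stays within $o(1)$ of the exact solution with the same values on $[t_1-L,t_1]$. These values are bounded independently of $S$, $\varepsilon$ and $h$. Lemma 4 gives
$$\xi(t)=\xi_\infty+O(e^{-\nu t})+o(1).$$
Now $\int_0^L\mu(|w|+s)\,ds=\rho(|w|)$ and $\partial\Theta_w=\rho(|w|)\,\partial(\Phi\circ\psi_w)+O(\varepsilon)$. Hence (15) yields
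$$\big\|\zeta(S)-\partial\Theta(x(S))\,\Psi(S,0)\,\xi_\infty\big\|\le c_*e^{-(\kappa+1)S}+o(1),$$
with $c_*$ independent of $S$, $\varepsilon$ and $h$.

Choose $S$ large, then $\varepsilon$ and $h\ll\varepsilon$ small, so that the right side is at most $\frac14e^{-\kappa S}$. For all sufficiently small $\eta\ge0$, the linearized flow over time $S$ then maps unit vectors to within $\frac12e^{-\kappa S}$ of the tangent space of $\mathcal M$.

Finally, let $z(0)$ be at distance $\Delta$ from $\mathcal M$, and linearize at a nearest point $\Theta(x(0))$. The point $x(S)$ lies in a fixed compact subset of $\operatorname{int}\mathcal C$. Thus
$$\operatorname{dist}(z(S),\mathcal M)\le\tfrac12e^{-\kappa S}\Delta+O(\Delta^2)\le e^{-\kappa S}\Delta$$
for small $\Delta$, uniformly in the input. Iteration gives (4). ∎

The proof of Theorem 2 uses expansion away from the sinks.

**Lemma 5.** Under the hypotheses of Theorem 2, there are finitely many sinks. If $O$ is a forward invariant open neighborhood of the sinks, there are $c,\gamma_1>0$ such that
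$$\psi_t(x)\notin O\ \Rightarrow\ |\partial\psi_t(x)v|\ge ce^{\gamma_1t}|v|\qquad(v\in\mathcal K(x)).$$

*Proof.* A limit of sinks has no eigenvalue with positive real part, so it is a sink. The sinks thus form a compact discrete set.

Suppose the estimate fails. Averaging over long violating orbit segments gives an invariant probability measure for the normalized linearized flow on $\mathcal S$. It lies over $\mathcal C\setminus O$ and has nonpositive mean growth rate. A typical point of a suitable ergodic component gives, by (1), a recurrent $x\notin O$ with
$$\limsup_{t\to\infty}t^{-1}\log\|\partial\psi_t(x)\|\le0.$$
By hypothesis, $x$ is not a fixed point.

If $f(\psi_t(x))=\partial\psi_t(x)f(x)$ ever enters $\pm\mathcal K$, any $\tau\in\mathcal T_0$ is strictly monotone along the orbit from then on. This contradicts recurrence. Otherwise $\ell_\omega f(x)$ takes both signs as $\omega$ varies, for every $t$. Then (1) gives $|f(\psi_t(x))|=O(e^{-\gamma t}\|\partial\psi_t(x)\|)\to0$, which again contradicts recurrence. ∎

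*Proof of Theorem 2.* We choose coordinates that order the sinks totally. We then show that the extension (6) makes every other fixed point unstable.

**[(i) ordering the sinks]** Choose $\tau\in\mathcal T_0$ with distinct values at the sinks, and number them $p_1,\dots,p_q$ by increasing value. Take small trapping balls $\mathcal B_l$ about $p_l$, inside their basins. Let
$$\mathcal T=\Big\{\tau'\in\mathcal T_0:\ \max_{\mathcal B_l}\tau'<\min_{\mathcal B_{l+1}}\tau'\ \text{for all }l<q\Big\}.$$
This class contains $\tau$ and is admissible.

Let $\Phi^0$ and $P^0_w$ be given by Lemma 2. Put $W=I+\theta\mathbf 1\mathbf 1^T$, $\Phi=W^{-1}\Phi^0$ and $P_w=P^0_wW$. For small $\theta>0$, we have $\Phi\in\mathcal T^m$, and $\Phi,P_w$ also satisfy Lemma 2. We use them in the construction above. The bounds (10) also hold with $\Phi^0,P_w^0$ in place of $\Phi,P_w$.

Use the maximum norm on $\mathbb R^m$, and call the points $\Phi(p_l)$ *targets*. Choose $r>0$ so small that:

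- consecutive targets differ by more than $10r$ in every coordinate;
- each $z$ within $4r$ of $\Phi(p_l)$ satisfies $\Phi(x^-)\le z\le\Phi(x^+)$ for some $x^\pm\in\mathcal B_l$ with $|x^\pm-p_l|=O(|z-\Phi(p_l)|)$.

The second property is obtained by moving from $p_l$ along $\pm\mathbf e$. Choose $O$ in Lemma 5 with $\Phi(O)$ within $r/3$ of the targets.

For large $\beta$, the fields $\mathbf e_\pm=\pm\mathbf e+\beta f$ point inward on $\partial\mathcal C$. The derivative of $\Phi_i\circ\psi_s$ along $f$ is bounded uniformly in $s$. So for large $T$ and $s\ge T$, Lemma 5 gives
$$\psi_s(x)\notin O\ \Rightarrow\ \pm\partial(\Phi_i\circ\psi_s)(x)\,\mathbf e_\pm\ge ce^{\gamma_1T}.\tag{16}$$
A maximizer $x$ of $\Phi_i\circ\psi_s$ on $\mathcal C$ must therefore have $\psi_s(x)\in O$. In particular, sinks exist and $\Phi_i\circ\psi_s\le\Phi_i(p_q)+r/3$.

Fix $\delta\ll r$, then $T$ large. Let $\mathcal I$ be the interval of Lemma 4. The constants $c$ below do not depend on $T$. The parameters $\varepsilon$ and $h$ are chosen after $T$.

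**[(ii) a steep extension]** There is one word of each duration $s_j=jh$. With $\eta=0$, system (9) is the chain
$$\dot z_j=a(z_{j+1}-z_j)+\tilde H_j(z_0).\tag{17}$$
By (8), (10) and (11), the components of $\tilde H_j\circ W^{-1}$ satisfy Lemma 3 on $Z=\Phi^0(\mathcal C)$. For $s_j\notin\mathcal I$, extend them with supremum norm at most $\sup_{\mathcal C}|H_j|+\varepsilon$.

For $s_j\in\mathcal I$, put $G_j=\tilde H_j\circ W^{-1}/\mu(s_j)$. Then $G_j\circ\Phi^0=\Phi\circ\psi_{s_j}+O(\varepsilon+h)$ in $C^1$. Extend all components of all the $G_j$ by (6), with the same large $k\ge e^{\gamma_1T}$. In coordinate $i$, use one bounded saturation that is the identity on
$$\big[\min_{\mathcal C}\Phi_i-1,\ \Phi_i(p_q)+2r/3\big]$$
and stays below $\Phi_i(p_q)+r$. Call the resulting Lipschitz maps $\Gamma_j$. Let $\hat F$ be the extension of $h\sum_j\tilde H_j\circ W^{-1}$ obtained in this way. It is bounded independently of $k$, so we may restrict attention to a fixed large ball. The lower saturation is inactive on that ball.

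We claim that, at almost every $y$ in the ball, each $\Gamma_j$ satisfies
$$\mathbf 1^T\partial\Gamma_j(y)\mathbf 1\ge ce^{\gamma_1T},\quad\text{or}\quad\Gamma_j(y)\text{ is within }r\text{ of a target}.\tag{18}$$
If all coordinates are saturated, $\Gamma_j(y)$ is within $r$ of $\Phi(p_q)$. Otherwise consider an unsaturated coordinate, and a minimizer $y'=\Phi^0(x)+v$ in (6), with $x\in\mathcal C$ and $|v|\le1/k$.

- If $y-y'$ has a positive entry, replacing $y$ by $y-t\mathbf 1$ lowers the minimum by at least $kt$ for small $t>0$.
- If $y\le y'$ and $\psi_{s_j}(x)\notin O$, make the same replacement, keep $v$, and move $x$ along $\mathbf e_-$ for time $ct$. The point stays in $\mathcal C$, and $y'$ moves by at most $t$. The term $q_k$ does not increase. By (16), the minimum drops by at least $ce^{\gamma_1T}t$.

Both cases give the first alternative. In the remaining case, each unsaturated coordinate has a minimizer $y'\ge y$ for which the whole vector $G_j(y')$ is within $r/2$ of a target, and $-O(1/k)\le q_k(y-y')\le0$. Take the lowest of these targets. Its minimizer competes in (6) for every coordinate. Since the targets are totally ordered, $\Gamma_j(y)$ is within $r$ of that target. This proves (18).

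By (6),
$$|\Gamma_j-\Gamma_{j'}|\le|s_j-s_{j'}|\sup_{\mathcal C}|\partial\Phi f|+O(\varepsilon+h+1/k).$$
Suppose some $\Gamma_j(y)$ is farther than $2r$ from all targets. Then the first alternative of (18) holds for all $s_{j'}$ in a subinterval of $\mathcal I$ of length $c$. If instead every $\Gamma_j(y)$ is within $2r$ of a target, the target is the same for all $j$.

Recall that $\mu\ge c_\delta/T$ on $\mathcal I$, and that the remaining mass is at most $\delta$. So, almost everywhere, either $\mathbf 1^T\partial\hat F\,\mathbf 1\ge cT^{-1}e^{\gamma_1T}$ or $\hat F$ is within $3r$ of a target.

Complete the extensions by fine mollification and gluing, as in Lemma 3. Then (17) is defined on $\mathbb R^N$ and is cooperative in the nonstrict sense. For large $T$, the smooth map $F=h\sum_j\tilde H_j\circ W^{-1}$ satisfies, throughout the ball,
$$\mathbf 1^T\partial F(y)\mathbf 1>m/\theta,\quad\text{or}\quad F(y)\text{ is within }4r\text{ of a target}.\tag{19}$$

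**[(iii) fixed points]** Fixed points of (17) correspond bijectively to solutions of $z_0=F(Wz_0)$.

Suppose $z_0$ is within $4r$ of $\Phi(p_l)$. By monotonicity, it lies between the two points $F(\Phi^0(x^\pm))$. The map $F\circ\Phi^0=h\sum_jH_j$ sends $p_l$ to $\Phi(p_l)$. Its derivative on $\mathcal B_l$ is arbitrarily small for large $T$ and small $\varepsilon,h$. Hence $|z_0-\Phi(p_l)|\le\frac12|z_0-\Phi(p_l)|$, and the fixed point is $\Theta(p_l)$. By (4), it is a hyperbolic sink.

At any other fixed point, (19) gives $\operatorname{tr}(\partial F\,W)>m$. So the nonnegative matrix
$$\sum_j\frac{a^j}{(a+s)^{j+1}}\,\partial\tilde H_j(z_0)$$
has spectral radius greater than one at $s=0$. Its spectral radius equals one at some $s>0$, and that $s$ is an eigenvalue of the Jacobian of (17).

**[(iv) conclusion]** Take a convex combination of (17) with the realization $-az+G$ of Theorem 1 for the same $\Theta$, giving the latter a small positive weight. The result satisfies (2) and (3). Near $\mathcal M$ it is (9) with a smaller $\eta$, so it has rate $\kappa$. It is the sum of a stable linear field and a bounded one, so large ellipsoids are trapping regions. For a small weight, its fixed points are still the sinks $\Theta(p_l)$ and linearly unstable points.

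Apply Lemma 5 to its flow $\phi_t$ on such an ellipsoid, with the orthant as cone field and with $O$ inside the basins of the sinks. On a chord parallel to $\mathbf 1$, the integral of $\mathbf 1^T\partial\phi_t\mathbf 1\ge0$ is an increment of $\mathbf 1^T\phi_t$, so it is bounded uniformly in $t$. The points of the chord with $\phi_t(z)\notin O$ therefore have total length $O(e^{-\gamma_1t})$. Fubini's theorem completes the proof. ∎

*Proof of Theorem 3.* Step (i) of the proof of Theorem 1 uses (2) only along $\mathcal M$. It shows that 3 implies 1, with the closed form $\mathbf 1^T\partial\Theta$.

Assume 1. Positivity is an open condition, and rational classes are dense in $H^1(\mathcal C,\mathbb R)$. So we may take the form $\alpha$ to have integer periods. Extend it to a slightly larger trapping region by adding a collar.

Let $\mathcal T$ consist of the primitives of the forms $b\alpha+d\varphi$, with $b>0$, that are positive on $\mathcal S$. Such a primitive is a map into $\mathbb R/b\mathbb Z$. Positive combinations are formed on the universal cover. Flow maps and diffeomorphisms close to the identity preserve cohomology classes, so A1 and A2 hold. Steps (i) and (iii) of the proof of Lemma 2 involve only differentials. They give $\Phi$ with property (b). It embeds a neighborhood of $\mathcal C$ in a torus, since its components include $\tau$ and $\tau+\delta X_j$ with $\delta$ small.

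Define $\Theta_w$ as before. Each component now takes values in a circle. Near $\mathcal M$, put $x=\pi z_\emptyset$ and $\Delta_w=z_w-\Theta_w(x)$, which is a small real vector. Formula (9) can be written as
$$g_w=\partial\Theta_w(x)f(x,u)+a\Big(\sum_k\chi_k\Delta_{kw}-\Delta_w\Big)+Q_w(x)\Delta_\emptyset+\eta\,\mathbf 1\mathbf 1^T\Delta,$$
which is well defined on the torus.

The derivative estimate in (8), the first bound in (10), equation (11), and steps (iv) and (v) are unchanged. They give (2) near $\mathcal M$ and rate $\kappa$. Rescale the circles to unit length, which preserves signs, and extend $g$ by a cutoff. ∎

## VI. Extended example: the Kuramoto model with inputs

Consider $n\ge3$ oscillators whose natural frequencies are inputs:
$$\dot\vartheta_k=u_k+\frac1n\sum_j\sin(\vartheta_j-\vartheta_k),\qquad|u_k|\le\bar u.$$
Let $R=\big|\frac1n\sum_ke^{i\vartheta_k}\big|$ and $\mathcal C=\{R\ge R_0\}$, where $1-2/n<R_0<1$. For $R_0$ near $1-2/n$, this set contains phase differences close to $\pi$. The Jacobian then has negative off-diagonal entries, so the model is not cooperative on $\mathcal C$.

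Use the cone field of [1, Section VI]:
$$\mathbf 1^Tv\ge0,\qquad e^{2\beta R}(\mathbf 1^Tv)^2-|\Pi v|^2\ge0,\qquad\Pi=I-\tfrac1n\mathbf 1\mathbf 1^T.$$
Let $A$ be the Jacobian. It is symmetric and $A\mathbf 1=0$. On the boundary of the cone, the derivative of the quadratic form along the linearized flow is
$$2\beta\dot R\,|\Pi v|^2-2v^TAv.$$

Take first $u=0$, so that $\dot R\ge0$. Near synchrony, the second term is positive. On the rest of $\mathcal C$, $\dot R$ is bounded below by a positive constant, because the critical values of $R$ other than $1$ are at most $1-2/n$. So the derivative is positive for large $\beta$. This inequality, and $\dot R>0$ on $\partial\mathcal C$, persist for small $\bar u$. Compactness gives uniform strictness, as in [1, Theorem 3]. Each input direction lies in the cone, since $e^{2\beta R}>1-1/n$.

The closed form $\sum_kd\vartheta_k$ is positive on the cones, so Theorem 3 applies. For small $\bar u$ and every $\kappa$, the model on $\mathcal C$ is the exact restriction of a larger phase system to an invariant manifold that attracts at rate $\kappa$. Near that manifold, all interactions of the larger system are cooperative.

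## VII. Conclusion

On a compact trapping region, strict differential positivity without closed conal curves is exactly what remains of strict cooperativity after fast transients are discarded. For closed systems with hyperbolic fixed points, the cooperative system needs no additional stable states. Phase variables extend the correspondence to cone fields on which a closed one-form is positive.

The construction gives no useful upper bound on $N$, and for open systems it gives only local attraction. We have not determined when a cooperative realization can attract every trajectory.
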